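\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sech}{sech}

\title{An Exact Criterion for Identifying Bias-Free Latent Variables\\ from a Scalar Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model can be protected from spurious correlations by training it on the latent variables that a spurious attribute does not affect. Ng et al.\ (2025) showed that these bias-free variables are identifiable from a surrogate for the attribute, assuming that every event involving the other latent variables changes probability with the surrogate. In this work, we determine exactly which causal graphs and surrogates allow such identification. Three conditions are required: the surrogate takes infinitely many values, it is a parent of every spurious variable, and every spurious variable without a spurious parent has all bias-free variables but at most one among its parents. If one condition fails, no smooth model is identifiable. If all three hold, a generic additive noise model is identifiable, as is every member of an explicit family of sigmoidal networks. A single scalar surrogate suffices in every latent dimension, under arbitrary diffeomorphic mixing. The positive result rests on a nonparametric theorem whose hypotheses are strictly weaker than the earlier assumption. It covers graphs on which that assumption cannot hold.
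\end{abstract}

\section{Introduction}
Reward models fitted to human preferences are a central part of language model alignment \citep{ouyang}. They tend to pick up attributes, such as verbosity or agreement with the user, that correlate with preference without being the reason for it. One remedy is to separate the latent factors of a text into those that respond to such an attribute and those that do not, and to compute rewards from the second group alone. This is sound only if the data determine that group.

\citet[Theorem~1]{ng} give a guarantee of this kind. They allow nonlinear mixing and causally related latent variables, and use an observed surrogate $S$ for the spurious attribute. Their hypothesis, Assumption A1, originates in \citet{kong} and remains in use in recent work \citep{timilsina}. It requires that the only events whose probability is unaffected by $S$ be events about the bias-free variables. Because it quantifies over all events, it does not tell us which graphs, mechanisms or surrogates qualify. It is presented as compatible with any latent graph and with a binary surrogate. We will see that it excludes many graphs and every surrogate with finitely many values.

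In this work, we replace this assumption by a criterion that can be read off the graph and the range of the surrogate. Our contributions are as follows.
\begin{itemize}
\item We give three conditions that are necessary for identifiability in every smooth model, and sufficient in generic additive noise models (Theorem~\ref{thm:criterion}).
\item For nonparametric mechanisms, we obtain the conclusion of \citet[Theorem~1]{ng} under strictly weaker hypotheses, and we characterize when A1 itself holds (Theorem~\ref{thm:general} and Proposition~\ref{prop:A1}).
\item For sigmoidal mechanisms, we reduce our variability hypothesis to explicit conditions on the network. They work for every infinite set of real surrogate values and in every dimension (Theorem~\ref{thm:sigmoid}).
\item We derive conditions under which a reward whose mean does not vary with the surrogate is counterfactually invariant (Corollary~\ref{cor:reward}).
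\end{itemize}

\section{Preliminaries}
\paragraph{Counterfactual Invariance.}
A reward is counterfactually invariant if it stays the same when the spurious attribute is changed and all exogenous noise is held fixed \citep{veitch}. Counterfactuals are not observed, so in practice one enforces statistical independence from the attribute. In general this is a weaker requirement \citep{fawkes}. Identifiability results describe when the gap closes.

\paragraph{Ancillary Statistics.}
We call an event or statistic \emph{invariant} if its law is the same for every value of $S$. With $S$ viewed as a parameter, this is the classical notion of ancillarity. A model typically has many maximal ancillary statistics \citep{basu}, and our task is to decide when one of them is singled out. Appendix~\ref{app:related} discusses further related work.

\section{Identifiability Theory}
We first state the criterion (Section~\ref{sec:criterion}). We then present the two results behind its positive half, one for nonparametric mechanisms (Section~\ref{sec:general}) and one for sigmoidal networks (Section~\ref{sec:sigmoid}).

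\subsection{An Exact Criterion}\label{sec:criterion}
\paragraph{Formulation.}
Let $\cG$ be a directed acyclic graph (DAG) on a surrogate $S\in\cS$ and $n$ real latent variables $Z$, in which $S$ has no parents. The descendants of $S$ are the \emph{spurious} variables $Z_S\in\R^d$, listed in a topological order. The others are the \emph{bias-free} variables $Z_C\in\R^k$. We assume $k,d\ge1$ and write $(c,y)$ for a value of $(Z_C,Z_S)$. A \emph{root} is a spurious variable with no spurious parent. Given $S=s$, the observation $T$ and the law $P_s$ of $Z$ are specified by
\begin{equation}\label{eq:model}
T=g(Z),\qquad p_s(c,y)=p_C(c)\prod_{i=1}^d p_i(y_i\mid x_i,s).
\end{equation}
Here $x_i$ lists the latent parents of $Z_{S,i}$, and $p_i$ involves $s$ only if $S$ is a parent of $Z_{S,i}$. All densities are positive, $p_C$ is continuous, and $g$ is a $C^1$ diffeomorphism from $\R^n$ onto a submanifold $\mathcal T$ of a Euclidean space.\footnote{\citet{ng} leave the regularity conditions implicit. Their proof uses positive densities and continuity of the change of latent coordinates. All comparisons with their theorem are made in the setting fixed here.}

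As in \citet{ng}, the learner fits a model of the form \eqref{eq:model} with the same $k$ and $d$, a fully connected DAG and unrestricted mechanisms, and matches the law of $T$ for every $s$. If $\hat g$ is the fitted mixing function, then $\psi=\hat g^{-1}\circ g$ is a $C^1$ diffeomorphism of $\R^n$. Its first $k$ coordinates $\Phi$ give $\hat Z_C=\Phi(Z)$, which has the same positive continuous density for every $s$. We call any diffeomorphism with this property \emph{admissible}. Conversely, an admissible $\psi$ yields an exact fit, with mixing function $g\circ\psi^{-1}$ and latent variables $\psi(Z)$. We say that $Z_C$ is \emph{subspace identifiable} if, for every admissible $\psi$, we have $\Phi(c,y)=\kappa(c)$ with $\kappa$ invertible.

A model is \emph{smooth} if each latent variable is a function of its parents and its own independent standard Gaussian noise, such that for each $s$ this function is $C^\infty$ and is an increasing diffeomorphism of $\R$ in the noise. The main examples are \emph{additive noise models},
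\begin{equation}\label{eq:anm}
Z_{S,i}=f_i(x_i,S)+\sigma_i\epsilon_i,\qquad \sigma_i>0,\quad \epsilon_i\sim\mathcal N(0,1),
\end{equation}
with $Z_C$ drawn from a smooth model. For $\cS\subseteq\R$, let $\mathcal F=\prod_i C^\infty(\R^{\dim x_i+1})$ be the space of mechanisms $f=(f_i)$, with the topology of locally uniform convergence of all derivatives. It is completely metrizable. A property is \emph{generic} if it holds on a dense $G_\delta$ subset of $\mathcal F$.

\paragraph{Theory.}
Our main result is the following dichotomy.

\begin{theorem}[Exact Criterion for Subspace Identifiability of $Z_C$]\label{thm:criterion}
Fix a DAG $\cG$ and a nonempty set $\cS\subseteq\R$, and consider the following conditions:
\begin{itemize}
\item C1 (Infinite range): $\cS$ is infinite.
\item C2 (Direct influence): $S$ is a parent of every spurious variable.
\item C3 (Nearly full parent sets): Every root has at least $k-1$ bias-free parents.
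\end{itemize}
If all three hold, then for every $p_C$, $(\sigma_i)$ and $g$, the variable $Z_C$ is subspace identifiable in a generic additive noise model. If one of them fails, then $Z_C$ is not subspace identifiable in any smooth model.
\end{theorem}

The proof is in Appendix~\ref{app:criterion}. Sufficiency combines Theorems~\ref{thm:general} and~\ref{thm:sigmoid} with a density argument. For necessity, we construct an admissible map that mixes $Z_S$ into $\hat Z_C$. When C3 fails, the map is a measure-preserving twist in the style of \citet{hyvarinen}. When C1 fails, we displace one bias-free coordinate on finitely many small bumps, whose sizes are tuned so that all values of $S$ see the same change. No rank or genericity condition is needed for this.

Condition C1 does not depend on the dimension: a short interval, the integers, or one convergent sequence of distinct values is enough. Condition C3 concerns only the roots, so the other spurious variables need no bias-free parents at all. It shows that dependence of $Z_S$ on $Z_C$ is a requirement for identification once $k\ge2$.

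\subsection{With Nonparametric Mechanisms}\label{sec:general}
\paragraph{Formulation.}
Here $\cS$ is an arbitrary set. A \emph{replacement} is a tuple $q=(q_1,\dots,q_d)$ of Borel conditional densities $q_i(y_i\mid x_i)$, which need not be positive. Let $P^q$ be the law with density $p^q(c,y)=p_C(c)\prod_iq_i(y_i\mid x_i)$. Thus $P^q$ results from intervening on the spurious mechanisms without adding edges. A \emph{cylinder} is a set that agrees with some $B\times\R^d$ up to a null set. The hypothesis of \citet{ng} then reads:\footnote{They do not mention null sets. Allowing them only weakens the hypothesis, and is needed because $\R^n$ minus a point is always invariant.}
\begin{itemize}
\item A1: Every invariant Borel event is a cylinder.
\end{itemize}

\paragraph{Theory.}
We ask only that invariance across the observed mechanisms carry over to other mechanisms on the same graph.

\begin{theorem}[Subspace Identifiability of $Z_C$: Nonparametric Case]\label{thm:general}
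Let the data follow \eqref{eq:model}. Assume C3 and the following:
\begin{itemize}
\item B1 (Transfer of invariance): If a Borel event $A$ is invariant, then $P^q(A)=P_s(A)$ for every replacement $q$.
\end{itemize}
Then $Z_C$ is subspace identifiable, and the map $\kappa$ is a diffeomorphism of $\R^k$.
\end{theorem}

\begin{proposition}[Scope of Assumption A1]\label{prop:A1}
In the model \eqref{eq:model}, A1 holds if and only if B1 holds and every root has all $k$ bias-free variables as parents. Moreover, A1 never holds when $\cS$ is finite.
\end{proposition}

Both proofs are in Appendix~\ref{app:general}. By Proposition~\ref{prop:A1}, Theorem~\ref{thm:general} contains \citet[Theorem~1]{ng}. The inclusion is strict: on every graph that satisfies C2 and C3 and has a root with only $k-1$ bias-free parents, A1 is impossible, while Theorem~\ref{thm:sigmoid} supplies models that satisfy B1.

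On these graphs there are invariant events that are not cylinders, so the argument of \citet{kong} and \citet{ng}, which treats one event at a time, is unavailable. We use replacements that relay a bit of information about $Z_C$ from each root to its descendants. They confine each level set of $\Phi$ to move along a single bias-free coordinate. Uniqueness of monotone transport on a line then rules out this last motion.

\subsection{With Sigmoidal Mechanisms}\label{sec:sigmoid}
\paragraph{Formulation.}
Suppose that C2 holds and that the mechanisms in \eqref{eq:anm} have the form
\begin{equation}\label{eq:sigmoid}
f_i(x_i,s)=m_i(x_i)+\sum_{j=0}^{H_i}v_{ij}\tanh\big(w_{ij}(x_i)+u_{ij}s\big),\qquad H_i\ge1.
\end{equation}
The $m_i$ are arbitrary continuous functions, and the features $w_{ij}$ are bounded and continuous. This is a network in which the surrogate enters the last hidden layer.

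\paragraph{Theory.}
For these models, B1 can be verified from the network itself.

\begin{theorem}[One Scalar Surrogate Suffices]\label{thm:sigmoid}
Let the data follow \eqref{eq:model}--\eqref{eq:sigmoid}, and let $\cS\subseteq\R$ be any infinite set. Assume the following:
\begin{itemize}
\item N1 (Main effect and separating features): For each $i$, the feature $w_{i0}$ is constant and the map $(w_{i1},\dots,w_{iH_i})$ is injective.
\item N2 (Nonresonant weights): All $v_{ij}$ are nonzero, and the numbers $u_{ij}$, over all pairs $(i,j)$, are linearly independent over $\mathbb Q$.
\end{itemize}
If $h$ is a bounded Borel function and $\int h\,dP_s$ is constant on $\cS$, then $\int h\,dP^q$ equals that constant for every replacement $q$. In particular B1 holds, and under C3 the variable $Z_C$ is subspace identifiable.
\end{theorem}

The proof is in Appendix~\ref{app:sigmoid}. We expand $\int h\,dP_s$ in exponentials of $s$. By N2 no two terms have the same exponent, so varying $s$ is as informative as varying the bias of every hidden unit separately. Wiener's Tauberian theorem then takes us from free biases to arbitrary mechanisms.

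Assumption N1 can be met with one unit per latent parent plus one more, for instance by taking $w_{ij}$ to be the hyperbolic tangent of the $j$th parent. Assumption N2 holds for almost all weights. The effect of $S$ on each mechanism may be monotone and arbitrarily small.

\section{Reward Modeling}
When the roots have full parent sets, the guarantee applies directly to a reward function. No decoder is involved and $k$ need not be known. For $s\in\R$, let $T(s)$ be the observation obtained by setting $S=s$ while keeping $Z_C$ and all noise terms fixed.

\begin{corollary}[Counterfactual Invariance of Rewards]\label{cor:reward}
Assume the conditions of Theorem~\ref{thm:sigmoid}, and that every root has $k$ bias-free parents. Let $s_1,s_2,\dots$ be distinct points of $\cS$.
\begin{enumerate}
\item[(a)] If $R:\mathcal T\to\R$ is bounded and Borel and $\E R(T(s_j))$ does not depend on $j$, then there is a function $r$ with $R(T(s))=r(Z_C)$ almost surely for each $s\in\R$.
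\item[(b)] For all $L,\varepsilon>0$ there are $m\in\mathbb N$ and $\delta>0$ such that every $L$-Lipschitz $R:\mathcal T\to[0,1]$ satisfies
\[
\max_{j\le m}\big|\E R(T(s_j))-\E R(T(s_1))\big|\le\delta
\quad\Longrightarrow\quad
\sup_{s,s'\in\R}\E\big|R(T(s))-R(T(s'))\big|\le\varepsilon .
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:reward}. Finitely many surrogate values cannot give exact identification, but part (b) shows that they give approximate invariance, including at values never observed. The numbers $m$ and $\delta$ depend on the model and the sequence, and we do not bound them.

\section{Examples}
\paragraph{Identifiability without A1.}
Let $Z_C\sim\mathcal N(0,I_2)$, let $\cS$ be any infinite subset of $\R$, and let
\begin{align*}
Z_{S,1}&=\tanh(S)+\tanh\big(\tanh Z_{C,1}+\sqrt2\,S\big)+\epsilon_1,\\
Z_{S,2}&=\tanh(\sqrt3\,S)+\tanh\big(\tanh Z_{C,2}+\sqrt5\,S\big)+\epsilon_2 .
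\end{align*}
The event $\{Z_{C,2}Z_{S,1}>0\}$ has probability $1/2$ for every $s$, so A1 fails. Still, $Z_C$ is subspace identifiable by Theorem~\ref{thm:sigmoid}.

\paragraph{Sparse Graphs.}
Let the spurious variables form a chain, each being a child of $S$, and give the first one $k-1$ bias-free parents. This graph satisfies C2 and C3 with only $n-2$ edges among the latent variables.

\paragraph{Independent Content and Style.}
If no edge leads from $Z_C$ to $Z_S$, then C3 holds only for $k=1$. For $k\ge2$, invariance does not identify $Z_C$ in any smooth model, however strongly the law of $Z_S$ varies.

\section{Conclusion}
We have characterized the graphs and scalar surrogates for which bias-free latent variables can be identified under nonparametric mixing, and have given explicit models on every such graph. The results concern population distributions. Genericity is proved within Gaussian additive noise models, while the necessary conditions apply to all smooth models. These conditions refer to a learner with unrestricted mixing and mechanisms, and restricted learners may need less. Finding rates in Corollary~\ref{cor:reward} remains open.

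\begin{thebibliography}{99}
\bibitem[Ahuja et~al.(2024)]{ahuja} K.~Ahuja, A.~Mansouri, and Y.~Wang. Multi-domain causal representation learning via weak distributional invariances. In \emph{AISTATS}, 2024.
\bibitem[Andrews(2017)]{andrews} D.~W.~K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. \emph{Journal of Econometrics}, 199:213--220, 2017.
\bibitem[Basu(1959)]{basu} D.~Basu. The family of ancillary statistics. \emph{Sankhy\=a}, 21:247--256, 1959.
\bibitem[Fawkes and Evans(2023)]{fawkes} J.~Fawkes and R.~J. Evans. Results on counterfactual invariance. arXiv:2307.08519, 2023.
\bibitem[Hornik(1991)]{hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.
\bibitem[Huang et~al.(2026)]{huang} S.~Huang, M.~Robinson, and F.~Locatello. Addressing instrument-outcome confounding in Mendelian randomization through representation learning. arXiv:2602.19782, 2026.
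\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12:429--439, 1999.
\bibitem[Kong et~al.(2022)]{kong} L.~Kong, S.~Xie, W.~Yao, Y.~Zheng, G.~Chen, P.~Stojanov, V.~Akinwande, and K.~Zhang. Partial disentanglement for domain adaptation. In \emph{ICML}, 2022.
\bibitem[Lyapunov(1940)]{lyapunov} A.~A. Lyapunov. Sur les fonctions-vecteurs compl\`etement additives. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 4:465--478, 1940.
\bibitem[Mouchart and Rolin(1989)]{mouchart} M.~Mouchart and J.-M. Rolin. On maximal ancillarity. \emph{Statistica}, 49:21--37, 1989.
\bibitem[Ng et~al.(2025)]{ng} I.~Ng, P.~Bl\"obaum, S.~Bhandari, K.~Zhang, and S.~Kasiviswanathan. Debiasing reward models by representation learning with guarantees. arXiv:2510.23751, 2025.
\bibitem[Ouyang et~al.(2022)]{ouyang} L.~Ouyang et~al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.
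\bibitem[P\'olya(1918)]{polya} G.~P\'olya. \"Uber die Nullstellen gewisser ganzer Funktionen. \emph{Mathematische Zeitschrift}, 2:352--383, 1918.
\bibitem[Shrestha and Fu(2025)]{shrestha} S.~Shrestha and X.~Fu. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. In \emph{ICLR}, 2025.
\bibitem[Timilsina et~al.(2026)]{timilsina} S.~Timilsina, H.-S. Nguyen, S.~Shrestha, and X.~Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.
\bibitem[Veitch et~al.(2021)]{veitch} V.~Veitch, A.~D'Amour, S.~Yadlowsky, and J.~Eisenstein. Counterfactual invariance to spurious correlations: Why and how to pass stress tests. arXiv:2106.00545, 2021.
\bibitem[von K\"ugelgen et~al.(2021)]{kugelgen} J.~von K\"ugelgen, Y.~Sharma, L.~Gresele, W.~Brendel, B.~Sch\"olkopf, M.~Besserve, and F.~Locatello. Self-supervised learning with data augmentations provably isolates content from style. In \emph{NeurIPS}, 2021.
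\bibitem[Wiener(1932)]{wiener} N.~Wiener. Tauberian theorems. \emph{Annals of Mathematics}, 33:1--100, 1932.
\bibitem[Yang et~al.(2026)]{yang} Y.~Yang, L.~Yang, W.~Deng, L.~Qu, F.~Feng, B.~Huang, S.~Tu, and L.~Xu. Factored causal representation learning for robust reward modeling in RLHF. arXiv:2601.21350, 2026.
\end{thebibliography}

\appendix

\section{Extended Discussion of Related Works}\label{app:related}
\subsection{Identification of Invariant Latent Variables}
The closest result is \citet[Theorem~1]{ng}, which extends the argument of \citet{kong} to causally related latent variables. The same condition on events is used by \citet{shrestha} and \citet{timilsina}, with finitely many domains. For positive latent densities, Proposition~\ref{prop:A1} shows that it cannot be met in that case. For diffeomorphic mixing, \citet{huang} assume directly that a smooth statistic with an invariant law has zero derivative in the changing variables. Theorems~\ref{thm:criterion} and~\ref{thm:sigmoid} instead derive identifiability from the graph and the mechanisms.

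Other guarantees use additional structure: polynomial mixing or changing supports \citep{ahuja,huang}, paired views \citep{kugelgen}, or minimal sufficiency for the reward \citep{yang}. Our negative results do not address those settings.

\subsection{Ancillarity and Completeness}
\citet{basu} and \citet{mouchart} use completeness to show that an ancillary statistic is maximal. Identifiability asks for more, since competing maximal statistics must be excluded. The use of Lyapunov's theorem to produce ancillary events for finite families is classical. \citet{andrews} showed that completeness is generic in a suitable sense, and our genericity statement is in that spirit, subject to the factorization \eqref{eq:model}. Lemma~\ref{lem:bias} uses Bohr's idea of reading a Dirichlet series with independent frequencies as a power series in several variables.

\section{Proof of Identifiability Theory: Nonparametric Mechanisms}\label{app:general}
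We give two lemmas and then prove Theorem~\ref{thm:general} and Proposition~\ref{prop:A1}.

\subsection{Technical Lemmas}
For each spurious variable that is not a root, select one spurious parent. This partitions the spurious variables into trees, one for each root $r$. Let $y^r$ be the \emph{block} of coordinates of $y$ in the tree of $r$.

Take $a,b\in\R^d$ and, for each root $r$, a Borel set $B_r\subseteq\R^k$ whose indicator depends only on the bias-free parents of $r$. The associated \emph{switch} is the map $\pi:\R^k\to\R^d$ with $\pi(c)^r=a^r$ for $c\in B_r$, and $\pi(c)^r=b^r$ otherwise.

\begin{lemma}\label{lem:switch}
If $0<2\delta<\min_i|a_i-b_i|$, there is a replacement $q$ under which $Z_S$, given $Z_C=c$, is uniform on $\pi(c)+[-\delta,\delta]^d$.
\end{lemma}
\begin{proof}
Let $I_i$ and $I_i'$ be the disjoint intervals of radius $\delta$ about $a_i$ and $b_i$. Draw a root $r$ uniformly from $I_r$ if $c\in B_r$, and from $I_r'$ otherwise. Draw a variable $i$ with selected parent $j$ uniformly from $I_i$ if $y_j\in I_j$, and from $I_i'$ otherwise. Each rule uses only parents in $\cG$, and every variable repeats the choice made by its root.
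\end{proof}

\begin{lemma}\label{lem:full}
Suppose that every root has $k$ bias-free parents. If $h$ is bounded and Borel and $\int h\,dP^q$ does not depend on $q$, then $h$ agrees almost everywhere with a function of $c$.
\end{lemma}
\begin{proof}
For Borel $B\subseteq\R^k$, put $h_B(y)=\int_Bh(c,y)p_C(c)\,dc$. Apply Lemma~\ref{lem:switch} with all $B_r=B$, and let $\delta\to0$. We find that $h_B(a)+h_{B^c}(b)$ takes one fixed value whenever $a$ and $b$ are Lebesgue points of $h_B$ and $h_{B^c}$ that differ in every coordinate. Fixing $b$ shows that $h_B$ is almost everywhere constant. Let $B$ range over the rational boxes. Then $h(\cdot,y)=h(\cdot,y')$ almost everywhere, for all $y,y'$ in one set of full measure. Fubini's theorem gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Let $\psi$ be admissible, and let $\hat p$ be the density of $\Phi(Z)$. By C3, for each root $r$ we can choose an index $o(r)\in\{1,\dots,k\}$ such that every bias-free variable with another index is a parent of $r$. Let $y^{(o)}$ be the \emph{group} formed by the blocks $y^r$ with $o(r)=o$. Write $c_{-o}$ for $c$ without its $o$th coordinate. We call the level sets $\Phi^{-1}(t)=\psi^{-1}(\{t\}\times\R^d)$ \emph{leaves}. They are nonempty connected $C^1$ manifolds of dimension $d$.

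\medskip\noindent\emph{Step 1: consequences of B1.}
All events $\Phi^{-1}(E)$ are invariant, so $\Phi(Z)$ has density $\hat p$ under every $P^q$. Let $\chi:\R^k\to\R$ be bounded and continuous, and put $h=\chi\circ\Phi$. Letting $\delta\to0$ in Lemma~\ref{lem:switch} gives
\begin{equation}\label{eq:switch}
\E\,h\big(Z_C,\pi(Z_C)\big)=\int\chi\hat p .
\end{equation}
By continuity, this holds for all $a,b\in\R^d$. We draw three conclusions.
\begin{enumerate}
\item[(i)] For every $y$, the variable $\Phi(Z_C,y)$ has density $\hat p$.
\item[(ii)] The law of $\big(Z_{C,-o},\Phi(Z_C,y)\big)$ does not depend on $y^{(o)}$.
\item[(iii)] For every $c$ and every function $\chi:\R^k\to\R$, the map $y\mapsto\chi(\Phi(c,y))$ is a sum of functions of the separate groups $y^{(o)}$.
\end{enumerate}
For (i), take $a=b=y$. For (ii), take $b=y$, let $a$ differ from $y$ only in block $r$, and write $\Delta_r$ for the corresponding difference operator. Subtracting (i) from \eqref{eq:switch} gives
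\[
\E\big[1_{B_r}(Z_C)\,\Delta_rh(Z_C,y)\big]=0
\]
for every $B_r$ determined by $c_{-o(r)}$. Changing the blocks of a group one at a time proves (ii).

For (iii), let $a$ differ from $b=y$ in two blocks $r,r'$ with $o(r)\ne o(r')$. Then
\[
h(c,\pi(c))=\big(h+1_{B_r}\Delta_rh+1_{B_{r'}}\Delta_{r'}h+1_{B_r\cap B_{r'}}\Delta_r\Delta_{r'}h\big)(c,y),
\]
so the last term has expectation zero. Every box in $\R^k$ has the form $B_r\cap B_{r'}$. Since $p_C>0$ and $h$ is continuous, $\Delta_r\Delta_{r'}h(c,y)=0$ for every $c$. This identity involves only four values of $\chi$, so it holds for all functions $\chi$. Hence an increment within one group does not depend on the other groups, which gives (iii).

\medskip\noindent\emph{Step 2: $D_c\Phi$ is invertible everywhere.}
Suppose it is singular at $(c,y)$. Then $\Phi(\cdot,y)$ maps the ball of radius $\rho$ about $c$ into a set of volume $o(\rho^k)$. As $\hat p$ is locally bounded, (i) implies that the ball has probability $o(\rho^k)$. This is impossible because $p_C$ is continuous and positive.

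Therefore each leaf is locally a graph over $y$. Its tangent space is spanned by the vectors $(V_i,e_i)$, $i=1,\dots,d$, where $e_i$ is a unit coordinate vector and
\[
V_i=-(D_c\Phi)^{-1}\partial_{y_i}\Phi\in\R^k .
\]

\medskip\noindent\emph{Step 3: if $y_i$ belongs to $y^{(o)}$, then only the $o$th coordinate of $V_i$ can be nonzero.}
Fix $y$ and define $\Psi(c,\tau)=(c_{-o},\Phi(c,y+\tau e_i))$. The set $\Sigma=\Psi(\R^k\times\{0\})$ is $\sigma$-compact and has zero $(k+1)$-dimensional Hausdorff measure. By (ii) and Fubini's theorem, $\Psi(c,\tau)\in\Sigma$ for almost every $(c,\tau)$. If $D\Psi$ were injective at some $(c,0)$, then $\Psi$ would be bi-Lipschitz near that point, and $\Psi^{-1}(\Sigma)$ would be null there. So $D\Psi(c,0)$ has a nonzero kernel. By Step 2, the derivative of the second component of $\Psi$ has kernel spanned by $(V_i,1)$. The derivative of the first component must also annihilate this vector, that is, $(V_i)_{-o}=0$.

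\medskip\noindent\emph{Step 4: at each $c$, at most one group is active.}
Let $\Omega_o$ be the open set of $c$ such that $\partial\Phi/\partial y^{(o)}$ is nonzero at $(c,y)$ for some $y$. We claim that these sets are pairwise disjoint. Suppose $c\in\Omega_o\cap\Omega_{o'}$ with $o\ne o'$. By (iii), we can write $\Phi(c,y)=\sum_l\Phi_l(y^{(l)})$, where $\Phi_o$ and $\Phi_{o'}$ have nonzero increments $\xi$ and $\xi'$. Choose a linear form $\ell$ with $\ell(\xi)\ell(\xi')\ne0$. The corresponding mixed difference of $\ell(\Phi(c,y))^2$ is $2\ell(\xi)\ell(\xi')\ne0$. This contradicts (iii) for $\chi=\ell^2$.

\medskip\noindent\emph{Step 5: each leaf moves along one coordinate.}
If $c$ lies in no $\Omega_o$, then $\{c\}\times\R^d$ is contained in a leaf. It is closed, and it is open in that leaf by Step 2. So it is the entire leaf. By Step 4, this applies to every boundary point of every $\Omega_o$. Consequently, a leaf that meets $\Omega_o\times\R^d$ avoids $\partial\Omega_o\times\R^d$, and by connectedness it lies inside $\Omega_o\times\R^d$. On this set, $V_i=0$ for $i$ outside group $o$ by Step 4, and $(V_i)_{-o}=0$ for $i$ in group $o$ by Step 3. Hence $c_{-o}$ is constant on such a leaf.

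\medskip\noindent\emph{Step 6: every $\Omega_o$ is empty.}
Suppose $\Omega_o\neq\emptyset$. Write $c=(\bar c,u)$ with $\bar c=c_{-o}$ and $u=c_o$; when $k=1$, the argument $\bar c$ is absent. Let $\mu_{\bar c,y}$ be the image of the measure $p_C(\bar c,u)\,du$ under $u\mapsto\Phi(\bar c,u,y)$. By (ii), for almost every $\bar c$ these measures are finite and satisfy $\mu_{\bar c,y}=\mu_{\bar c,y'}$ for all rational $y,y'$ that differ only in group $o$. They are weakly continuous in $y$ by dominated convergence, so for such $\bar c$ they do not depend on $y^{(o)}$. Since $\Omega_o$ is open, we can fix such a $\bar c$ for which $\{u:(\bar c,u)\in\Omega_o\}$ is nonempty. Let $I$ be a component interval of this set.

By Step 5, the set $N=\{\bar c\}\times I\times\R^d$ is a union of leaves. Thus $N=\Phi^{-1}(\Gamma)$ and $\psi(N)=\Gamma\times\R^d$, where $\Gamma=\Phi(N)$. The embedded $C^1$ manifold $\psi(N)$ has dimension $d+1$ and is transverse to $\R^k\times\{0\}$, so $\Gamma$ is an embedded $C^1$ curve without boundary. As $N$ is contractible, $\Gamma$ is connected and is not a circle. Hence there is a $C^1$ diffeomorphism $\gamma:\Gamma\to\R$.

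Put $\theta_y(u)=\gamma(\Phi(\bar c,u,y))$ for $u\in I$. By Step 2, $\theta_y'(u)$ never vanishes on the connected set $I\times\R^d$, and we may assume it is positive. Because $N=\Phi^{-1}(\Gamma)$, the map $\theta_y$ sends the restriction of $p_C(\bar c,u)\,du$ to $I$ onto $\gamma_*(\mu_{\bar c,y}|_\Gamma)$. This measure does not depend on $y^{(o)}$.

Two continuous strictly increasing maps $\theta,\tilde\theta$ that send a finite measure with positive density on $I$ to the same measure are equal. Indeed, if $\theta(u)<\tilde\theta(u)$, the two images give different masses to $(-\infty,\theta(u)]$. So $\theta_y$, and with it $\Phi(\bar c,u,y)$ for $u\in I$, does not depend on $y^{(o)}$. This contradicts $(\bar c,u)\in\Omega_o$.

\medskip
We conclude that $\Phi(c,y)=\kappa(c)$. By Step 5, each $\{c\}\times\R^d$ is an entire leaf, so $\kappa$ is injective. It is surjective because $\Phi$ is, and its derivative is invertible by Step 2.
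\end{proof}

\subsection{Proof of Proposition~\ref{prop:A1}}
\begin{proof}
If B1 holds and all roots have $k$ bias-free parents, then Lemma~\ref{lem:full}, applied to indicators, gives A1. Conversely, A1 implies B1 because a cylinder has the same probability under every $P^q$. Now suppose that $Z_{C,o}$ is not a parent of a root $r$. Let $E$ be the event that $Z_{C,o}$ is below its conditional median given $Z_{C,-o}$. Under every $P_s$, this event has conditional probability $1/2$ given $(Z_{C,-o},Z_{S,r})$. So the symmetric difference of $E$ and $\{y_r\le0\}$ has probability $1/2$ for every $s$. Its section at each $c$ is a half-space, so it is not a cylinder, and A1 fails.

For finite $\cS$ we use the theorem of \citet{lyapunov}: the range of a nonatomic finite-dimensional vector measure is convex. Let $D_+=\{y_1>0\}$ and $D_-=\{y_1\le0\}$. There are Borel sets $A_\pm\subseteq D_\pm$ with $P_s(A_\pm)=P_s(D_\pm)/2$ for all $s$. The events $A_+\cup A_-$ and $A_+\cup(D_-\setminus A_-)$ are both invariant. Their symmetric difference is $D_-$, so they cannot both be cylinders.
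\end{proof}

\section{Proof of Identifiability Theory: Sigmoidal Mechanisms}\label{app:sigmoid}
Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, extended to an entire function. For a real array $b=(b_{ij})$, let $Q_b$ be the law of $Z$ when each $u_{ij}s$ in \eqref{eq:sigmoid} is replaced by $b_{ij}$. Thus $P_s=Q_{su}$. For real $t$ and for $\xi$ in a bounded subset of $\mathbb C$, we have $|\varphi_\sigma(t-\xi)|\le C\varphi_{2\sigma}(t)$. So, as long as the hyperbolic tangents stay bounded, even at complex arguments, the density of $Q_b$ is bounded in modulus by a constant times the probability density
\begin{equation}\label{eq:dominate}
\bar p(c,y)=p_C(c)\prod_i\varphi_{2\sigma_i}\big(y_i-m_i(x_i)\big).
\end{equation}

\subsection{Technical Lemmas}
\begin{lemma}[\citealp{wiener}]\label{lem:wiener}
Suppose that the Fourier transform of $\rho\in L^1(\R)$ has no real zero. If $K\in L^\infty(\R)$ and $K*\rho=0$, then $K=0$ almost everywhere.
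\end{lemma}

The next lemma is an instance of an observation of \citet{polya} on monotone functions. We include the short proof.

\begin{lemma}\label{lem:polya}
For $0<\lambda<1$, the Fourier transform of $\rho_\lambda(t)=\big(\frac{1+t}{1-t}\big)^{\lambda/2}1_{(-1,1)}(t)$ has no real zero.
\end{lemma}
\begin{proof}
The function is integrable and has positive integral. On $(-1,1)$ we have $\rho_\lambda(t)=\int_{-1}^t\rho_\lambda'$ and $\rho_\lambda'>0$. For real $\omega\ne0$, Fubini's theorem gives
\[
\operatorname{Re}\Big(\mathrm i\omega\int_{-1}^1\rho_\lambda(t)e^{\mathrm i\omega(t-1)}dt\Big)=\int_{-1}^1\rho_\lambda'(t)\big(1-\cos(\omega(1-t))\big)\,dt>0 .\qedhere
\]
\end{proof}

\begin{lemma}[Free biases]\label{lem:bias}
Assume N2. Let $h$ be bounded and Borel, and put $F(b)=\int h\,dQ_b$. If $F(su)=0$ for infinitely many $s\in\R$, then $F(b)=0$ for all $b$.
\end{lemma}
\begin{proof}
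The function $\tanh$ is bounded and holomorphic on the strip $|\operatorname{Im}z|<\pi/4$. By \eqref{eq:dominate}, $F$ is real analytic. If the zeros of $s\mapsto F(su)$ have a finite accumulation point, this function vanishes identically. So in every case it vanishes along a sequence tending to $+\infty$ or to $-\infty$. Replacing $(u,s)$ by $(-u,-s)$ if needed, assume the former. Since $\tanh$ is odd, we may also change the sign of $(v_{ij},w_{ij},u_{ij},b_{ij})$ for any unit. So assume that all $u_{ij}>0$.

With $\zeta_{ij}=e^{-2b_{ij}}$,
\[
\tanh(w_{ij}+b_{ij})=\frac{1-\zeta_{ij}e^{-2w_{ij}}}{1+\zeta_{ij}e^{-2w_{ij}}}.
\]
Because the features are bounded, the right side is holomorphic and uniformly bounded for complex $\zeta_{ij}$ in a fixed disc about $0$. By \eqref{eq:dominate}, there is a power series, absolutely convergent near the origin, such that $F(b)=\sum_\alpha a_\alpha\zeta^\alpha$ whenever all $b_{ij}$ are large. Here $\alpha$ ranges over arrays of nonnegative integers. In particular, for large $s$,
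\[
F(su)=\sum_\alpha a_\alpha e^{-2s\,\alpha\cdot u}.
\]
The numbers $\alpha\cdot u$ are distinct by N2, and only finitely many lie below any bound. If some coefficient is nonzero, let $\alpha^*$ minimize $\alpha\cdot u$ among the nonzero coefficients. Dominated convergence gives $e^{2s\,\alpha^*\cdot u}F(su)\to a_{\alpha^*}\ne0$ as $s\to\infty$, which contradicts the sequence of zeros. So $F$ vanishes on an open set, and hence everywhere.
\end{proof}

\begin{lemma}[One mechanism]\label{lem:one}
Consider one mechanism \eqref{eq:sigmoid} that satisfies N1 and has nonzero $v_j$, with the index $i$ dropped. Let $\nu$ be a probability measure on the values $x$ of the parents, and let $h(x,y)$, $y\in\R$, be bounded and Borel. Suppose that
\[
\iint h(x,y)\,\varphi_\sigma\Big(y-m(x)-\sum_{j=0}^Hv_j\tanh(w_j(x)+b_j)\Big)\,dy\,\nu(dx)
\]
does not depend on $(b_0,\dots,b_H)\in\R^{H+1}$. Then, for $\nu$-almost every $x$, the function $h(x,\cdot)$ is almost everywhere constant.
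\end{lemma}
\begin{proof}
Put $U(x,t)=\int h(x,y)\varphi_\sigma(y-m(x)-t)\,dy$. This function is entire in $t$. It and each of its $t$-derivatives are bounded on horizontal strips, uniformly in $x$. Since $w_0$ is constant, $\tau=v_0\tanh(w_0+b_0)$ does not involve $x$ and ranges over an interval. By analyticity in $\tau$, the integral
\[
\int U\Big(x,\tau+\sum_{j=1}^Hv_j\tanh(w_j(x)+b_j)\Big)\nu(dx)
\]
is constant over all real $\tau,b_1,\dots,b_H$. Differentiate once in each of these variables. With $W=\partial_t^{H+1}U$, we get
\[
\int W\Big(x,\tau+\sum_{j=1}^Hv_j\tanh(w_j(x)+b_j)\Big)\prod_{j=1}^H\sech^2(w_j(x)+b_j)\,\nu(dx)=0 .
\]
Take $\lambda\in(0,1)^H$, multiply by $\exp(\sum_{j\ge1}\lambda_jb_j)$, and integrate over $b_1,\dots,b_H$. The integral converges absolutely because $W$ and $w=(w_1,\dots,w_H)$ are bounded. The substitution $t_j=\tanh(w_j(x)+b_j)$ gives, for all $\tau$,
\[
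\int K_\lambda\Big(\tau+\sum_{j=1}^Hv_jt_j\Big)\prod_{j=1}^H\rho_{\lambda_j}(t_j)\,dt_1\cdots dt_H=0,
\qquad
K_\lambda(t)=\int e^{-\lambda\cdot w(x)}W(x,t)\,\nu(dx).
\]
The left side is the convolution of the bounded continuous function $K_\lambda$ with $H$ rescaled copies of the functions in Lemma~\ref{lem:polya}. Lemma~\ref{lem:wiener} yields $K_\lambda\equiv0$.

Fix $t$. The image of the signed measure $W(x,t)\nu(dx)$ under $w$ has compact support, and its Laplace transform vanishes on an open set. So this image is zero. Since $w$ is continuous and injective, every compact set $E$ is the preimage of the compact set $w(E)$. Hence $W(\cdot,t)=0$ $\nu$-almost everywhere. Taking rational $t$ and using continuity, we see that for $\nu$-almost every $x$ the function $U(x,\cdot)$ is a bounded polynomial, and so a constant. Subtract this constant from $h(x,\cdot)$ and apply Lemma~\ref{lem:wiener} with $\rho=\varphi_\sigma$.
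\end{proof}

\subsection{Proof of Theorem~\ref{thm:sigmoid}}
\begin{proof}
After subtracting a constant, assume that $\int h\,dP_s=0$ on $\cS$. Call $q_i$ \emph{sigmoidal} if it is the conditional density of $Z_{S,i}$ under some $Q_b$. We prove the following by induction on $i=0,\dots,d$: we have $\int h\,dP^q=0$ whenever $q_{i+1},\dots,q_d$ are sigmoidal. The case $i=0$ is Lemma~\ref{lem:bias}.

For the step from $i-1$ to $i$, fix arbitrary $q_1,\dots,q_{i-1}$ and sigmoidal $q_{i+1},\dots,q_d$. The law of $(c,y_1,\dots,y_{i-1})$ does not involve $q_i$. Let $\nu$ be its marginal on $x_i$. Integrate $h$ first over $y_{i+1},\dots,y_d$ against $q_{i+1},\dots,q_d$. Then, with $y_i$ held fixed, integrate against a regular conditional law of $(c,y_1,\dots,y_{i-1})$ given $x_i$. This yields a bounded Borel function $\tilde h(x_i,y_i)$ such that, for every $q_i$,
\[
\int h\,dP^q=\iint\tilde h(x_i,y_i)\,q_i(y_i\mid x_i)\,dy_i\,\nu(dx_i).
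\]
By the induction hypothesis, this is zero for all sigmoidal $q_i$. By Lemma~\ref{lem:one}, $\tilde h(x_i,\cdot)$ is almost everywhere constant for $\nu$-almost every $x_i$. So the integral does not depend on $q_i$, and it is always zero.

The case $i=d$ is the first claim. Indicators $h$ give B1, and Theorem~\ref{thm:general} gives identifiability.
\end{proof}

\section{Proof of the Exact Criterion}\label{app:criterion}
\subsection{Technical Lemmas}
\begin{lemma}[{\citealp[Theorem~3]{hornik}}]\label{lem:hornik}
On any compact subset of a Euclidean space, a $C^\infty$ function can be approximated uniformly, together with its derivatives up to any fixed order, by finite linear combinations of hyperbolic tangents of affine functions.
\end{lemma}

The next lemma provides the deformation used when $\cS$ is finite.

\begin{lemma}[Balanced displacement]\label{lem:bump}
Let $D:\R^k\times\R^d\to\R^m$ be $C^\infty$. Suppose that, for every $c$, the function $D(c,\cdot)$ is integrable with integral zero. Then there is a nonzero $\eta\in C_c^\infty(\R^k\times\R^d)$, with arbitrarily small $C^1$ norm, such that
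\[
E(c):=\int_{\R^d}\int_0^{\eta(c,y)}D(c+\tau e_1,y)\,d\tau\,dy=0\qquad\text{for all }c .
\]
\end{lemma}
\begin{proof}
The components of $D(c,\cdot)$ may be linearly dependent, so we cannot linearize at $\eta=0$ directly. We first sort the equations by their order of vanishing.

\medskip\noindent\emph{Step 1: orders of vanishing.}
Write $\partial=\partial/\partial c_1$, and define
\[
K_j(c)=\{\lambda\in\R^m:\ \lambda\cdot\partial^lD(c,y)=0\text{ for all }y\text{ and all }0\le l<j\},
\]
so that $\R^m=K_0\supseteq K_1\supseteq\cdots$. Each $K_j(c)$ is the common kernel of a family of linear forms that depend smoothly on $c$. The rank of such a family is lower semicontinuous. Passing successively to neighborhoods of points of maximal rank, we find an open ball $O$ on which each of $K_0,\dots,K_{m+1}$ is cut out by a fixed finite set of independent forms. These spaces are then smooth vector bundles over $O$. By counting dimensions, $K_J=K_{J+1}$ for some $J\le m$.

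Let $\lambda(c)$ be a smooth section of $K_j$. Differentiating the defining identities repeatedly gives $\partial^a\lambda\cdot\partial^lD=0$ for $a+l<j$, and then
\begin{equation}\label{eq:parts}
\lambda\cdot\partial^jD=(-1)^j\,\partial^j\lambda\cdot D .
\end{equation}
If $\lambda$ is a section of $K_J=K_{J+1}$, then $\partial\lambda\cdot\partial^lD=-\lambda\cdot\partial^{l+1}D=0$ for $l<J$. So $\partial\lambda$ is again a section of $K_J$. A frame of $K_J$ therefore satisfies a linear differential equation in $c_1$, and its span is constant along segments in $O$ parallel to $e_1$. Since $K_J=K_{J+1}\subseteq K_1$, we obtain
\begin{equation}\label{eq:automatic}
\lambda\cdot D(c+\tau e_1,y)=0\qquad\text{if }c,\ c+\tau e_1\in O\text{ and }\lambda\in K_J(c).
\end{equation}

Choose smooth functions $\lambda_1,\dots,\lambda_M:O\to\R^m$ with orders $j_1,\dots,j_M<J$, such that those of order $j$ lie in $K_j$ and form a basis of $K_j/K_{j+1}$. Together with $K_J$, they span $\R^m$. If $M=0$, then by \eqref{eq:automatic} any small $\eta$ supported over the center of $O$ works, so assume $M\ge1$. Fix $c^0\in O$, and put
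\[
\gamma_\alpha(y)=\lambda_\alpha(c^0)\cdot\partial^{j_\alpha}D(c^0,y).
\]
The functions $\gamma_\alpha$ of a given order are linearly independent. By \eqref{eq:parts}, each is integrable with integral zero.

\medskip\noindent\emph{Step 2: the limiting equations.}
Fix a nonzero $\beta\in C_c^\infty(\R^d)$ with $\beta\ge0$. For $y\in\R^d$ and $a\in\R$, define $v(y,a)\in\R^M$ by
\[
v_\alpha(y,a)=\frac{\gamma_\alpha(y)\,a^{j_\alpha+1}}{(j_\alpha+1)!}\int\beta^{j_\alpha+1}.
\]
Suppose that $\mu\cdot v\le0$ everywhere. This continuous function has integral zero in $y$, so it vanishes. Comparing powers of $a$ and using linear independence gives $\mu=0$.

By compactness of the unit sphere, there are therefore finitely many vectors $v^l=v(y^l,a_l)$ such that $\max_l\mu\cdot v^l>0$ for every $\mu\ne0$. This property survives small perturbations, so we may take the points $y^l\in\R^d$ distinct and the $a_l$ nonzero. By Farkas' lemma, the nonnegative combinations of the $v^l$ fill $\R^M$. Writing $-\sum_lv^l$ as such a combination, we get weights $\omega_l^0>0$ with $\sum_l\omega_l^0v^l=0$.

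\medskip\noindent\emph{Step 3: an exact solution.}
For $c\in O$, $\delta\neq0$, $\rho\in\R$ and positive weights $\omega$, set
\[
G_\alpha(c,\delta,\rho,\omega)=\delta^{-j_\alpha-1}\sum_l\omega_l\int_{\R^d}\int_0^{\delta a_l\beta(\xi)}\lambda_\alpha(c)\cdot D\big(c+\tau e_1,\ y^l+\rho\,\omega_l^{1/d}\xi\big)\,d\tau\,d\xi .
\]
By Taylor's theorem, $\lambda_\alpha(c)\cdot D(c+\tau e_1,y)=\tau^{j_\alpha}R_\alpha(c,\tau,y)$, where $R_\alpha$ is smooth and $R_\alpha(c^0,0,y)=\gamma_\alpha(y)/j_\alpha!$. Substituting $\tau=\delta a_l\beta(\xi)t$ with $t\in[0,1]$ shows that $G$ extends smoothly to $\delta=0$, with
\[
G(c^0,0,0,\omega)=\sum_l\omega_lv^l .
\]
This linear map of $\omega$ is surjective and vanishes at $\omega^0$. The implicit function theorem gives a smooth positive solution $\omega(c,\delta,\rho)$ of $G=0$, defined near $(c^0,0,0)$ and with values near $\omega^0$.

Fix $\rho>0$ small enough that the bumps below have disjoint supports in $y$. Let $\delta(c)=\varepsilon\delta_0(c)$, where $\delta_0$ is smooth, nonzero and supported close to $c^0$. Define
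\[
\eta(c,y)=\delta(c)\sum_la_l\,\beta\!\left(\frac{y-y^l}{\rho\,\omega_l(c,\delta(c),\rho)^{1/d}}\right),
\]
extended by zero. This function is nonzero, smooth and compactly supported, and its $C^1$ norm tends to zero with $\varepsilon$. Where $\delta(c)=0$, we have $E(c)=0$. Elsewhere, a change of variables on each bump gives $\lambda_\alpha(c)\cdot E(c)=\rho^d\delta(c)^{j_\alpha+1}G_\alpha=0$. For small $\varepsilon$, \eqref{eq:automatic} shows that $E(c)$ is also orthogonal to $K_J(c)$. Hence $E(c)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\begin{proof}
\emph{Sufficiency.}
Assume C1--C3, and write $p_s^f$ for the latent density with mechanisms $f\in\mathcal F$. Let $\mathcal U$ be the set of $f$ for which every $p^q$ lies in the $L^1$ closure of the affine span of $\{p_s^f:s\in\cS\}$. Every $f\in\mathcal U$ satisfies B1, and so is identifiable by Theorem~\ref{thm:general}. We show that $\mathcal U$ is a dense $G_\delta$.

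For fixed $s$, the map $f\mapsto p_s^f$ is continuous into $L^1$ by Scheff\'e's lemma. Choose a countable $L^1$-dense subset $\{p^{(l)}\}$ of the densities $p^q$. For integers $l,j\ge1$, the set of $f$ for which some finite affine combination of the $p_s^f$ is at distance less than $1/j$ from $p^{(l)}$ is open. The intersection of these sets is $\mathcal U$.

Every smooth $f$ of the form \eqref{eq:sigmoid} that satisfies N1 and N2 belongs to $\mathcal U$. Otherwise, the Hahn--Banach theorem would give $h\in L^\infty$ whose integral is constant on the $p_s^f$ and takes another value on some $p^q$, contrary to Theorem~\ref{thm:sigmoid}.

Such $f$ are dense. Given a target in $\mathcal F$, a compact set and an order of derivatives, approximate each mechanism by Lemma~\ref{lem:hornik}. In each unit, replace the affine function of $x_i$ by a bounded smooth function that agrees with it near the compact set. Add units with very small output weights to secure N1. Finally, perturb the finitely many $u_{ij}$ and $v_{ij}$ to secure N2.

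\medskip
For necessity, fix a smooth model. In each case we exhibit an admissible $\psi$ for which $\Phi$ is not an invertible function of $c$.

\medskip\noindent\emph{Necessity of C1.}
Let $\cS=\{s_0,\dots,s_m\}$. The function $D=(p_{s_l}-p_{s_0})_{l=1}^m$ satisfies the hypotheses of Lemma~\ref{lem:bump}. Take $\eta$ from that lemma with $|\partial\eta|<1/2$, where $\partial=\partial/\partial c_1$. Then $\Theta(c,y)=(c+\eta(c,y)e_1,y)$ is a diffeomorphism. Put $\psi=\Theta^{-1}$. Under $P_s$, the density of $\psi(Z)$ is
\[
p_s(c+\eta e_1,y)\,(1+\partial\eta)=p_s(c,y)+\partial\int_0^{\eta(c,y)}p_s(c+\tau e_1,y)\,d\tau .
\]
The left side is positive, and the last term is smooth and compactly supported. Integrating over $y$ shows that $\Phi(Z)$ has a positive continuous density. The differences between these densities for $s_l$ and for $s_0$ are the components of $\partial E=0$. So $\psi$ is admissible. However, $\Phi(c+\eta(c,y)e_1,y)=c$ for all $y$, and $\eta(c,\cdot)$ is nonconstant for some $c$. Thus $\Phi$ takes the same value at points with different bias-free coordinates.

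\medskip\noindent\emph{Necessity of C2.}
Suppose that $Z_{S,i}$ is not a child of $S$. Its noise $\epsilon_i$ is a smooth function of $(x_i,y_i)$ that does not involve $s$. The noise vector $\epsilon_C$ of the bias-free variables is a diffeomorphic function of $c$. So $(c,y)\mapsto(\epsilon_C,\epsilon_i,y_{-i})$ is a diffeomorphism of $\R^n$. Choose a child $Z_{S,j}$ of $S$ and a number $\delta>0$, and set
\[
\psi(c,y)=\big((\epsilon_i,\epsilon_{C,2},\dots,\epsilon_{C,k}),\ (y_{-i},\ y_j+\delta\epsilon_{C,1})\big).
\]
This is a diffeomorphism, and $\Phi(Z)\sim\mathcal N(0,I_k)$ for every $s$. But $\Phi$ depends on $y_i$.

\medskip\noindent\emph{Necessity of C3.}
Suppose, after relabeling, that neither $Z_{C,1}$ nor $Z_{C,2}$ is a parent of a root $r$. Take a nonzero $\Lambda\in C_c^\infty(\R^k)$. Let $\phi_t$ be the flow of the nonzero, compactly supported vector field
\[
X=p_C^{-1}\,\big(\partial_{c_2}\Lambda,\ -\partial_{c_1}\Lambda,\ 0,\dots,0\big).
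\]
Since $\operatorname{div}(p_CX)=0$, the flow preserves the measure $p_C(c)\,dc$. It also fixes $c_3,\dots,c_k$, and hence $x_r$. So for each $y_r$ and $s$, the map $\phi_{y_r}$ preserves $p_C(c)\,p_r(y_r\mid x_r,s)\,dc$. Integrating over $y_r$ shows that $\phi_{Z_{S,r}}(Z_C)$ has density $p_C$ for every $s$. Thus $\psi(c,y)=(\phi_{y_r}(c),y)$ is admissible, and $\Phi$ depends on $y_r$.
\end{proof}

In all three constructions, each fitted spurious coordinate depends on $S$ whenever each true one does (for C2, take $\delta$ small). So the counterexamples persist if the learner must also make $\hat Z_C$ the largest set of fitted coordinates independent of $S$.

\section{Proof of Corollary~\ref{cor:reward}}\label{app:reward}
\begin{proof}
(a) Apply Theorem~\ref{thm:sigmoid} to the infinite set $\{s_j\}$ and to $h=R\circ g$. By Lemma~\ref{lem:full}, $h(c,y)=r(c)$ almost everywhere. For each $s\in\R$ the latent vector has a density, so $R(T(s))=r(Z_C)$ almost surely.

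(b) Suppose the claim fails. Then for every $m$ there is an $L$-Lipschitz $R_m:\mathcal T\to[0,1]$ that satisfies the premise with $\delta=1/m$ and violates the conclusion. A diagonal argument gives a subsequence converging pointwise to some $R$. By dominated convergence, $R$ satisfies the hypothesis of (a), so $R\circ g=r(c)$ almost everywhere. By \eqref{eq:dominate}, we have $p_s\le C\bar p$ for all $s\in\R$. Hence, along the subsequence,
\[
\sup_{s\in\R}\E\big|R_m(T(s))-r(Z_C)\big|\le C\int|R_m\circ g-R\circ g|\,\bar p\ \longrightarrow\ 0 .
\]
By the triangle inequality, $R_m$ eventually satisfies the conclusion, which is a contradiction.
\end{proof}

\end{document}
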